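# Open-Set Domain Adaptation Under Background Shift: The Exact Advantage of Constrained Learning and an Optimal Linear Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may have to recognize a new class while the familiar classes drift. Chaudhari, Wald and Saria (2026) study this task in an overparameterized linear-Gaussian model. Their main theorem states that, on a certain parameter region, a max-margin domain discriminator has AUROC below 0.5 while a constrained rule, CoLOR, has AUROC above 0.9. We determine the AUROC of both rules. A finite-sample theorem gives a window of signal strengths in which the two AUROCs are exponentially close to 0 and 1, and both edges of the window are sharp. The previously stated region lies outside this window. Both rules fail there, so the earlier theorem is false as stated. A second theorem gives the limiting AUROC and its error exponent, with no upper bound on the signals and no lower bound on the proportion of the novel class. It reveals a further regime in which CoLOR succeeds and the discriminator fails however strong the novel signal is. Finally, we find the best AUROC that a linear score can attain against both known-class distributions, and we attain it with a screened max-margin rule.

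## 1 Introduction

Data seen after deployment can differ from training data in two ways at once. A class may appear that has never been labeled, and the distribution of the labeled classes may move. The second change is called *background shift*. It makes the first hard to detect, because a model trained to tell old data from new can succeed by learning the shift and ignoring the new class.

Chaudhari et al. (2026), henceforth CWS, compare two interpolating linear rules on this problem. The domain discriminator (DD) requires a margin on both source and target examples. Simplified CoLOR requires a margin on the target and only a correct sign on the source. Three questions remain: *(i)* exactly when the constraint helps, *(ii)* by how much, and *(iii)* whether another linear rule does better. Our contributions are as follows.

- **A sharp separation theorem.** Suppose there are $N_S$ source examples, $N_0$ known-class target examples and $N_1$ novel examples. Let $r_\mu$ and $r_\eta$ be the strengths of the shift and of the novel signal. In sufficiently high dimension, and apart from the two boundary values, CoLOR succeeds and DD fails if and only if
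$$N_0r_\mu^2<N_1r_\eta^2<(N_S+N_0)r_\mu^2. \tag{1}$$
The levels 0.5 and 0.9 improve to values exponentially close to 0 and 1 (Theorem 1). This also corrects Theorem 1 of CWS, whose hypotheses contradict (1).

- **The exact AUROC.** When $d\gg N\log N$, with $N$ the total sample size, one explicit formula gives the AUROC of both rules (Theorem 2). It holds whether all, some or very few examples are support vectors.

- **An optimal linear rule.** A screened max-margin rule has a limiting AUROC that does not depend on the shift. No linear rule does better against both known-class distributions, even in the leading constant (Theorem 3).

**Paper roadmap.** Section 3 defines the problem. Section 4 compares CoLOR with DD, Section 5 gives the optimal rule, and Section 6 lists limitations. All proofs are in Appendix A.

## 2 Related Work

**PU-Learning Under Distribution Shift:** Constrained rules for novelty detection go back to Blanchard et al. (2010). Wald and Saria (2023) analyze them under shift using uniform convergence, and Garg et al. (2022) treat label shift. The model and the two interpolating rules studied here are those of CWS. We know of no other analysis of this pair of rules.

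**Overparameterization and Minority Groups:** Sagawa et al. (2020) explain failures on small groups by comparing the norm needed to use a feature with the norm needed to memorize examples. The same comparison underlies (1). Wald et al. (2022) show, in a two-feature Gaussian model, that interpolation can preclude invariance and that a two-stage method avoids this. Mor and Carmon (2025) derive closed-form approximations for imbalanced Gaussian mixtures, and our quantity $\gamma$ is an approximation of that kind.

**Max-Margin Classifiers on Gaussian Mixtures:** Wang and Thrampoulidis (2020) and Cao et al. (2021) obtain risk bounds by showing that every example is a support vector. Kini et al. (2021), Loureiro et al. (2021) and Lyu et al. (2025) give exact limits when dimension and sample size are proportional and the class proportions are fixed. Lyu et al. also identify rectified Gaussian training logits, which correspond to our function $\psi$, and find phase transitions under polynomial imbalance. Here we must resolve the difference of two mean scores, which may both be close to 1, to within the test noise, for groups of unrelated sizes and strengths. To do so we adapt the leave-one-out argument of Zhong and Boumal (2018) to the dual of the margin problem.

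## 3 Open-Set Domain Adaptation under Background Shift – Problem Definition

**Definition 1 (Linear-Gaussian PU-learning problem, CWS).** Let $\mu,\eta\in\mathbb R^d$ be orthogonal, with norms $r_\mu,r_\eta>0$ and unit directions $\hat\mu,\hat\eta$. Let $\sigma=d^{-1/2}$. We observe $N_S$, $N_0$ and $N_1$ independent examples, respectively, from
$$P_S=\mathcal N\big(\mu,\sigma^2(I-\hat\eta\hat\eta^\top)\big),\quad P_{T,0}=\mathcal N\big(-\mu,\sigma^2(I-\hat\eta\hat\eta^\top)\big),\quad P_{T,1}=\mathcal N\big(-\eta,\sigma^2(I-\hat\mu\hat\mu^\top)\big).$$
The first sample is the source set $S_S$. The other two form the unlabeled target set $S_T$. Put $N_T=N_0+N_1$, $N=N_S+N_T$ and $\alpha=N_1/N_T$.

CWS impose orthogonality in their appendix. It is also forced by their requirement that the support of $P_{T,0}$ lie in that of $P_S$. As in their analysis, the group sizes are fixed. The two rules are
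$$
\begin{aligned}
w_{\rm DD}&=\arg\min\{\|w\|:\ w^\top x\le-1\text{ on }S_S,\ \ w^\top x\ge1\text{ on }S_T\},\\
w_{\rm color}&=\arg\min\{\|w\|:\ w^\top x\le0\text{ on }S_S,\ \ w^\top x\ge1\text{ on }S_T\}.
\end{aligned}
$$
For independent test points $x_j\sim P_{T,j}$, let $\mathrm{AUROC}(w)=\Pr(w^\top x_1>w^\top x_0)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set $\Gamma(w)=\Phi^{-1}(\mathrm{AUROC}(w))$.

**Assumption 1.** $1\le N_1\le N_0$ and $r_\mu\ge N_T^{-1/2}$.

**The earlier claim.** Theorem 1 of CWS asserts that $\mathrm{AUROC}(w_{\rm DD})<0.5$ and $\mathrm{AUROC}(w_{\rm color})>0.9$ with probability at least $1-\delta$ when
$$\min\{r_\mu,r_\eta\}\ge\frac{16}{\sqrt{N_T}},\qquad r_\mu\le\frac{\sqrt{N_0}}2,\qquad \frac{r_\eta}{r_\mu}\le\frac1{8(1+\sqrt{N_TN_1})}. \tag{2}$$
Its other hypotheses are $d>300$, $N_S\ge N_T>10$, $1\le N_1<N/1024$ and $c_1\log(c_2/\delta)\le\min\{\sqrt N,\sqrt{d/N}\}$.

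## 4 Constrained Learning Rules and Domain Discriminators

The two rules differ through one number, the count $n$ of known-class examples on which a margin is required:
$$n=N_S+N_0\ \text{ for DD},\qquad n=N_0\ \text{ for CoLOR}.$$
Set $(n_0,r_0)=(n,r_\mu)$ and $(n_1,r_1)=(N_1,r_\eta)$. Define
$$A_j=n_jr_j^2,\qquad \bar D_j=\frac1{1+A_j},\qquad \bar u_j=n_jr_j\bar D_j,\qquad W^2=\sum_{j=0}^1\big(\bar u_j^2+2n_j\bar D_j^2\big),$$
$$\gamma(n)=\frac{\sqrt d}{W}\left(\frac1{1+nr_\mu^2}-\frac1{1+N_1r_\eta^2}\right).$$

### 4.1 Finite Sample Analysis

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$ and $\ell=\log(e/\delta)$, and suppose $d\ge C_0N\ell$. With probability at least $1-\delta$, each of the two rules for which
$$|\gamma(n)|\ge C_0\Big(\sqrt\ell+\frac N{\sqrt{dn}}\Big) \tag{3}$$
satisfies $\Gamma(w)/\gamma(n)\ge1/2$. For such a rule,
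$$
\begin{aligned}
\mathrm{AUROC}(w)&\ge1-e^{-\gamma(n)^2/8}&&\text{if }N_1r_\eta^2>nr_\mu^2,\\
\mathrm{AUROC}(w)&\le e^{-\gamma(n)^2/8}&&\text{if }N_1r_\eta^2<nr_\mu^2.
\end{aligned}
$$

**Corollary 1 (the separation window).** Let Assumption 1 hold.

(a) Fix the sample sizes and signal strengths, with $N_1r_\eta^2$ equal to neither endpoint in (1), and let $d\to\infty$. The probability that $\mathrm{AUROC}(w_{\rm DD})<0.5$ and $\mathrm{AUROC}(w_{\rm color})>0.9$ tends to 1 if (1) holds, and to 0 otherwise.

(b) Fix $M>1$. Suppose $N_S\le MN_T$, $N_0r_\mu^2\le M$, and
$$(1+1/M)N_0r_\mu^2\le N_1r_\eta^2\le(1-1/M)(N_S+N_0)r_\mu^2.$$
There are $c_M,C_M>0$ such that, if $d\ge C_MN\ell$, then with probability at least $1-\delta$,
$$\mathrm{AUROC}(w_{\rm DD})\le e^{-c_Md/N},\qquad \mathrm{AUROC}(w_{\rm color})\ge1-e^{-c_Md/N}.$$

Part (b) allows every $\alpha\in[1/N_T,1/2]$. Its dimension requirement is linear in $\log(1/\delta)$, where that of CWS is quadratic.

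**Corollary 2 (the region of CWS).** Suppose (2) holds, $N_1\ge1$, and $d\ge CN\ell$ for a large absolute constant $C$. With probability at least $1-\delta$, both $w_{\rm DD}$ and $w_{\rm color}$ have AUROC at most $\exp(-d/(32N_1))$.

For example, take
$$N_1=1,\quad N_S=N_T\to\infty,\quad r_\mu=256,\quad r_\eta=16/\sqrt{N_T},\quad d=\lceil N^{3/2}\rceil. \tag{4}$$
For fixed $\delta$ and any $c_1,c_2$, these parameters eventually satisfy every hypothesis of Theorem 1 of CWS. That theorem is therefore false as stated. Reversing the ranking convention does not repair it, since both rules rank in the same direction.

One faulty step is the dual bound in their Proposition 2. There, uniform weights on the target examples are taken to produce a signal proportional to $\eta-\mu$. They actually produce a multiple of $(1-\alpha)\mu+\alpha\eta$.

Their simulation is consistent with the lower edge of (1), although its dimension is too small for our theorem. With $\alpha=0.15$ and $r_\mu=0.1$, that edge is $r_\eta\approx0.24$. They report a CoLOR AUROC of 0.46 at $r_\eta=0.2$ and 0.70 at $r_\eta=0.3$.

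### 4.2 How Large Is the Advantage? The Exact AUROC

Condition (3) fails near the edges of the window, and also when both signals are so strong that many examples cease to be support vectors. The next theorem covers these cases too.

For standard normal $g$, let
$$\psi(t)=\mathbb E(t-g)_+=t\Phi(t)+\varphi(t).$$
This is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define
$$q_j=\frac{\sqrt d}{n_jr_j},\qquad t_j=\psi^{-1}\Big(q_j+\frac1{n_j}\Big),\qquad \gamma^*(n)=\frac{\bar u_0t_0-\bar u_1t_1}{W}.$$
Replacing $t_j$ by $q_j$ recovers $\gamma(n)$.

**Theorem 2.** Consider any sequence of problems satisfying Assumption 1, with $r_\eta\ge N_T^{-1/2}$, $N_1\to\infty$ and $d/(N\log N)\to\infty$. For each of the two rules,
$$\Gamma(w)=\gamma^*(n)+o_P\big(1+|\gamma^*(n)|\big).$$
In particular, $\mathrm{AUROC}(w)-\Phi(\gamma^*(n))\to0$ in probability. If $|\gamma^*(n)|\to\infty$, then
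$$\log\min\{\mathrm{AUROC}(w),\,1-\mathrm{AUROC}(w)\}=-\big(\tfrac12+o_P(1)\big)\gamma^*(n)^2.$$

Along any such sequence, the pair of AUROCs of DD and CoLOR therefore tends to $(0,1)$ if and only if $\gamma^*(N_S+N_0)\to-\infty$ and $\gamma^*(N_0)\to\infty$. This exposes two regimes that (1) does not describe.

**Corollary 3.** Under the hypotheses of Theorem 2, the following limits hold in probability.

(a) If $N_0r_\mu\ll\sqrt d\ll N_Sr_\mu$ and $N_1r_\eta^2\ge2N_0r_\mu^2$, then $\mathrm{AUROC}(w_{\rm DD})\to0$ and $\mathrm{AUROC}(w_{\rm color})\to1$.

(b) If $N_1r_\eta\gg\sqrt d$ and $r_\mu\gg r_\eta\sqrt{\log N}$, then both AUROCs tend to 1.

Part (a) places no upper bound on $r_\eta$. Its conditions on the shift hold, for instance, when $N_0=k$, $N_S=k^2$, $r_\mu=k^{-1/2}$ and $d=\lceil k^{5/2}\rceil$. Requiring a margin on a very large source sample pushes the typical background score above 1, and no strength of the novel signal compensates for this.

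## 5 Screened Margins: An Optimal Linear Solution

By Corollary 2, neither rule handles a weak novel class under a large shift. Negating either rule would give a high AUROC there, but the resulting score would flag the source as novel. A useful score must rank novel examples above *both* known-class distributions.

Let $\Phi(\Gamma_{\min}(w))$ be the smaller of the AUROCs of $P_{T,1}$ against $P_{T,0}$ and against $P_S$. If the source false positive rate $P_S(w^\top x>0)$ is at most $1/2$, then $\Gamma_{\min}(w)=\Gamma(w)$, by Lemma 1 below.

CoLOR improves on DD by lowering $n$ from $N_S+N_0$ to $N_0$. We lower it to zero. The 0–1 rule of CWS asks that only part of the target be flagged, and we bring this feature back into the margin problem. With $\bar x_S$ the source mean, define
$$T^*=\Big\{x\in S_T:\ |x^\top\bar x_S|\le\frac1{4N_T}\Big\},\qquad w_{\rm scr}=\arg\min\{\|w\|:\ w^\top x\ge1\text{ on }T^*\}.$$
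This rule does not use $\alpha$, $r_\mu$ or $r_\eta$. Its performance is given by our formula at $n=0$:
$$\gamma(0)=\sqrt d\,r_\eta\sqrt{\frac{N_1r_\eta^2}{2+N_1r_\eta^2}}.$$

**Theorem 3.** Consider any sequence of problems satisfying Assumption 1, with $N_S\ge N_T$ and $d/(N\log N)\to\infty$.

(a) $\Gamma_{\min}(w_{\rm scr})=\gamma(0)+o_P(1+\gamma(0))$.

(b) Let $\eta$ be uniform on the sphere of radius $r_\eta$ in $\mu^\perp$. Every algorithm that returns a nonzero $w$ satisfies
$$\Gamma_{\min}(w)\le\gamma(0)+o_P(1+\gamma(0)).$$
This holds even if it is randomized and is given $\mu$, $r_\eta$ and the target labels.

In region (2) we have $\gamma(0)\asymp\sqrt{dN_1}\,r_\eta^2$. So if $dN_1r_\eta^4\to\infty$, the screened rule has AUROC tending to 1, while DD and CoLOR have AUROC tending to 0.

In example (4), however, $\gamma(0)\to0$. Hence no linear rule with source false positive rate at most $1/2$ can deliver AUROC 0.9 on the whole region of CWS.

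## 6 Future Work

Theorem 2 requires $d\gg N\log N$ and a growing number of novel examples. An equally uniform formula for $d\asymp N$ remains to be found. The screen in Section 5 uses the fact that the novel class has no component along the source mean. It is itself a nonlinear novelty score, and Theorem 3(b) concerns linear scores only. Extensions to several known classes and to learned representations are open, and we make no claim about the empirical performance of the full CoLOR method.

## A Appendix

### A.1 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line.

Choose an orthonormal basis starting with $-\hat\mu,-\hat\eta$, and negate the source examples. A known-class example then has coordinates $(X_i,0,z_i)$, and a novel example has coordinates $(0,X_i,z_i)$. Here
$$X_i=r_{j(i)}+\sigma g_i,\qquad g_i\sim\mathcal N(0,1),\qquad z_i\sim\mathcal N(0,\sigma^2I_{d-2}).$$
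All $g_i$ and $z_i$ are independent, and $j(i)$ is 1 for novel examples and 0 otherwise.

Write $w=(u_0,u_1,\omega)$. Each rule minimizes $\|w\|$ subject to
$$u_{j(i)}X_i+z_i^\top\omega\ge m_i,\qquad m_i\in\{0,1\}.$$

| Notation | Meaning |
|---|---|
| $G_0$ | the $n$ known-class examples with $m_i=1$ |
| $G_1$ | the $N_1$ novel examples |
| $R$ | examples with $m_i=0$ (the source for CoLOR, none for DD) |
| $F,\ Z$ | the first two and the remaining columns of the data matrix |
| $E$ | $ZZ^\top-I$ |
| $a_j,\ D_j$ | the mean score $r_ju_j$ and its deficit $(1-a_j)_+$ |
| $\lVert w\rVert_*^2$ | $u_0^2+u_1^2+2\lVert\omega\rVert^2$ |
| $U$ | $\sigma W$, the scale of the test noise |

Let $\kappa=C_1\sqrt{(N+\ell)/d}$ and $\mathcal E=\{\|E\|\le\kappa,\ \sigma\|g\|\le\kappa\}$. By (C1) in Section A.3, $\Pr(\mathcal E)\ge1-\delta/2$ for a suitable absolute $C_1$. Taking $C_0$ large makes $\kappa$ smaller than any required absolute constant. On $\mathcal E$, $Z$ has full row rank, so the programs are feasible.

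For both rules, Assumption 1 gives
$$A_0\ge\tfrac12,\qquad W^2\le\sum_j\frac{2n_j}{1+A_j}\le4n,\qquad \bar u_j\le W,\qquad \bar D_0/U\le\sqrt{d/n}. \tag{5}$$

### A.2 Theoretical analysis

*Proof sketch.* The AUROC depends on $a_1-a_0$ and $\|w\|_*$. A perturbation argument determines $\|w\|_*$, but it is too coarse for $a_1-a_0$. We therefore bound the noise in each dual coordinate by leaving out one example. This determines the deficits and proves Theorem 1. For Theorem 2 we show that setting $E=0$ has a negligible effect, and then solve the two scalar problems that remain.

**Lemma 1.** For $w\ne0$,
$$\Gamma(w)=\frac{a_1-a_0}{\sigma\|w\|_*},\qquad \Gamma_{\min}(w)=\frac{a_1-|a_0|}{\sigma\|w\|_*}.$$

*Proof.* Under $P_{T,j}$ the score is normal with mean $a_j$ and variance $\sigma^2(u_j^2+\|\omega\|^2)$. Under $P_S$ it has mean $-a_0$ and the same variance as under $P_{T,0}$. Subtract independent scores. ∎

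**Lemma 2.** On $\mathcal E$,
$$|u_j-\bar u_j|\le C\kappa W,\qquad \|w\|_*=(1+O(\kappa))W,\qquad a_0\ge1/4.$$
The first two claims also hold, with $n=0$, for the program containing only the novel examples.

*Proof.* The optimal $\omega$ lies in the row space of $Z$. For $\omega$ in that space, put $v_i=\sigma g_iu_{j(i)}+z_i^\top\omega$ and $p=(u_0,u_1,v)$. This is a linear bijection onto $\mathbb R^{N+2}$.

On $\mathcal E$ we have $\big|\|v\|-\|\omega\|\big|\le C\kappa\|w\|$. Hence $\|w\|^2=p^\top Qp$ for a symmetric $Q$ with $\|Q-I\|\le C\kappa$.

The constraints become $r_{j(i)}u_{j(i)}+v_i\ge m_i$. Minimizing $u_j^2+n_j(1-r_ju_j)_+^2$ shows that the point of least Euclidean norm in this convex set is $\bar p=(\bar u_0,\bar u_1,\bar v)$, where $\bar v_i=\bar D_j$ on $G_j$ and $\bar v_i=0$ on $R$.

Let $p$ now correspond to the solution. The two optimality conditions are $\langle Qp,\bar p-p\rangle\ge0$ and $\langle\bar p,p-\bar p\rangle\ge0$. Adding them gives
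$$\|p-\bar p\|^2\le\langle(Q-I)p,\bar p-p\rangle.$$
Thus $\|p-\bar p\|\le C\kappa\|\bar p\|\le C\kappa W$, which proves the first two claims.

Averaging the constraints over $G_0$ gives $a_0\ge1-\bar D_0-C\kappa W/\sqrt n$. By (5), this is at least $1/3-C\kappa\ge1/4$. ∎

**The dual fixed point.** By the KKT conditions, $(u_0,u_1)=F^\top\lambda$ and $\omega=Z^\top\lambda$, where
$$\lambda_i=\big(m_i-u_{j(i)}X_i-e_i\big)_+,\qquad e=E\lambda. \tag{6}$$
On $\mathcal E$, Lemma 2 gives $\|\lambda\|\le2\|\omega\|\le CW$. Define
$$\Lambda(y)=\arg\min_{\nu\ge0}\ \|\nu-y\|^2+\|F^\top\nu\|^2.$$
This is a proximal map, so it is 1-Lipschitz for every $F$. Equation (6) says that $\lambda=\Lambda(m-E\lambda)$.

Let $\lambda^\circ=\Lambda(m)$, and let $u_j^\circ,a_j^\circ$ be the corresponding quantities. They describe the solution when $Z$ is replaced by a matrix with orthonormal rows. They are independent of $Z$.

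**Lemma 3 (leave one out).** There are random variables $\xi_i\ge|g_i|$, with $\|\xi_i\|_{L^p}\le C\sqrt p$ for all $p\ge1$, such that on $\mathcal E$,
$$|e_i|\le C\sigma\|\lambda\|\xi_i+C\kappa^2\lambda_i,\qquad |e_i-(E\lambda^\circ)_i|\le C\kappa U\xi_i+C\kappa^2\lambda_i.$$

*Proof.* Suppose $y\in\mathbb R^N$ is a function of $F$ and $(z_k)_{k\ne i}$. Then
$$(Ey)_i=E_{ii}y_i+\Big\langle z_i,\sum_{k\ne i}y_kz_k\Big\rangle.$$
The last term equals $\sigma\|\sum_{k\ne i}y_kz_k\|\,\zeta$ for a standard normal $\zeta$. So on $\mathcal E$,
$$|(Ey)_i|\le\sigma\|y\|\,\xi(y),\qquad \xi(y):=\sqrt d\min\{|E_{ii}|,1\}+2|\zeta|. \tag{7}$$
By (C2), $\xi(y)$ has the required moments.

Let $E^{(i)}$ be $E$ with row and column $i$ set to zero, so that $\|E^{(i)}\|\le\|E\|$. If $\|E^{(i)}\|\le\kappa$, let $\lambda^{(i)}$ be the fixed point of the contraction $\nu\mapsto\Lambda(m-E^{(i)}\nu)$. Otherwise put $\lambda^{(i)}=0$. This vector does not depend on $z_i$. Set
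$$\xi_i=\max\{|g_i|,\ \xi(\lambda^{(i)}),\ \xi(\lambda^{(i)}-\lambda^\circ)\}.$$

Work on $\mathcal E$, with $\kappa\le1/4$. The Lipschitz property gives $\|\lambda-\lambda^\circ\|\le\kappa\|\lambda\|$ and $\|\lambda^{(i)}-\lambda^\circ\|\le\kappa\|\lambda^{(i)}\|$. Therefore
$$\|\lambda^{(i)}\|\le2\|\lambda\|,\qquad \|\lambda^{(i)}-\lambda^\circ\|\le2\kappa\|\lambda\|.$$

Let $\Delta=\|\lambda-\lambda^{(i)}\|$. The vector $(E-E^{(i)})\lambda^{(i)}$ has $i$th entry $(E\lambda^{(i)})_i$, and its other entries are $E_{ki}\lambda_i^{(i)}$. Hence
$$\Delta\le\kappa\Delta+\|(E-E^{(i)})\lambda^{(i)}\|\le\kappa\Delta+2\sigma\|\lambda\|\xi_i+\kappa(\lambda_i+\Delta).$$
It follows that $\Delta\le4\sigma\|\lambda\|\xi_i+2\kappa\lambda_i$.

Finally, $|e_i-(E\lambda^{(i)})_i|\le\kappa\Delta$. Apply (7) to $\lambda^{(i)}$ for the first claim, and to $\lambda^{(i)}-\lambda^\circ$ for the second. ∎

Let $\mathcal E'\subseteq\mathcal E$ be the event on which, in addition, the average of $\xi_i^4$ is at most $C\ell^2$ over each nonempty set among $G_0,G_1,R$, for both rules. By (C3), $\Pr(\mathcal E')\ge1-\delta$.

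**Proposition 1 (deficits).** On $\mathcal E'$, for $j\in\{0,1\}$ and $i\in G_j$,
$$|D_j-\bar D_j|\le CU\sqrt\ell+C\kappa^2\bar D_j, \tag{8}$$
$$|\lambda_i-\bar D_j|\le CU(\xi_i+\sqrt\ell)+C\kappa^2\bar D_j. \tag{9}$$
For $i\in R$, $\lambda_i=0$ unless $U\xi_i\ge c$. The same statements hold for the solution $\lambda^\circ$.

*Proof.* By (6) and Lemmas 2 and 3,
$$\lambda_i=(m_i-a_{j(i)}-h_i)_+,\qquad |h_i|\le CU\xi_i+C\kappa^2\lambda_i.$$
For $i\in G_j$ we have $|\lambda_i-D_j|\le|h_i|$. Absorbing the term in $\lambda_i$ gives
$$|\lambda_i-D_j|\le CU\xi_i+C\kappa^2D_j. \tag{10}$$

For $i\in R$ with $\lambda_i>0$, the bound $a_0\ge1/4$ gives $\lambda_i/2\le CU\xi_i-1/4$. Thus $U\xi_i\ge c$, and $\lambda_i\le C(U\xi_i)^3$ throughout $R$.

Now expand
$$a_j=r_j^2\sum_{G_j}\lambda_i+r_j\sigma\sum_{G_j}\lambda_ig_i+\mathbf 1_{j=0}\,r_0\sum_R\lambda_iX_i.$$
By (10), the first term is within $CA_j(U\sqrt\ell+\kappa^2D_j)$ of $A_jD_j$. By Cauchy–Schwarz, the second is at most $C\sqrt{A_j}\,U\sqrt\ell$ in absolute value. The third is at most
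$$CN_SU^3\ell^{3/2}(r_0^2+r_0\sigma\sqrt\ell)\le CA_0U\sqrt\ell$$
in absolute value, because $\sigma\sqrt\ell\le r_0$ and $N_SU^2\ell\le4nN_S\ell/d\le4n$. Altogether,
$$|a_j-A_jD_j|\le C(1+A_j)(U\sqrt\ell+\kappa^2D_j).$$

If $a_j\le1$, the left side equals $(1+A_j)|D_j-\bar D_j|$. If $a_j>1$, then $D_j=0$ and the left side exceeds $1=(1+A_j)|D_j-\bar D_j|$. In both cases, dividing by $1+A_j$ and absorbing the term in $D_j$ proves (8). Combining (8) with (10) proves (9).

The argument applies unchanged to $\lambda^\circ$, for which $e=0$. ∎

**Proof of Theorem 1.** Work on $\mathcal E'$ and write $\gamma=\gamma(n)=(\bar D_0-\bar D_1)/U$. By (5), $\max_j\bar D_j/U\le\sqrt{d/n}+|\gamma|$. Also $\kappa^2\sqrt{d/n}\le C(N/\sqrt{dn}+\sqrt\ell)$. So (8) gives
$$\Big|\frac{D_0-D_1}U-\gamma\Big|\le C\Big(\sqrt\ell+\frac N{\sqrt{dn}}\Big)+C\kappa^2|\gamma|. \tag{11}$$
Under (3), with $C_0$ large, the right side is at most $|\gamma|/4$.

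Next, $D_0-D_1=\min\{a_1,1\}-\min\{a_0,1\}$. The map $a\mapsto\min\{a,1\}$ is nondecreasing and 1-Lipschitz. Therefore $a_1-a_0$ has the sign of $\gamma$, and $|a_1-a_0|\ge\frac34U|\gamma|$.

Lemmas 1 and 2 now give $\Gamma(w)/\gamma\ge1/2$. The AUROC bounds follow from $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. ∎

**Proof of Corollary 1.** In (a), each $\gamma(n)$ is a nonzero constant times $\sqrt d$, with the sign of $N_1r_\eta^2-nr_\mu^2$. So (3) eventually holds for every fixed $\delta$.

In (b), $|\bar D_0-\bar D_1|\ge c_M$ and $W^2\le2N$, so $|\gamma(n)|\ge c_M\sqrt{d/(2N)}$. Also $N/\sqrt{dn}\le\sqrt{N/n}\le\sqrt{2(M+1)}$. Thus (3) holds when $C_M$ is large. ∎

**Proof of Corollary 2.** The second and third conditions in (2) give $N_1r_\eta^2\le1/256$. The first and third give $r_\mu\ge128\sqrt{N_1}$. Hence $N_0\ge4r_\mu^2\ge N_1$, and Assumption 1 holds.

For either rule, $\bar D_1-\bar D_0\ge0.99$ and $W^2\le2/r_\mu^2+2N_1\le3N_1$. So $\gamma(n)\le-\frac12\sqrt{d/N_1}$. The right side of (3) is at most
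$$C_0\sqrt{d/N_1}\,\big(\sqrt{N\ell/d}+N/d\big).$$
Theorem 1 therefore applies when $C$ is large. ∎

**Reduction for Theorem 2.** Assume the hypotheses of Theorem 2. By (C3) and (5), $U\max_i\xi_i\to0$ in probability. Proposition 1, with $\delta=1/N$, then shows that $\lambda$ vanishes on $R$ with probability tending to 1. On that event, $w_{\rm color}$ also solves the program with the source removed.

We may therefore take $R=\emptyset$ and $N=n+N_1\le2n$ for both rules. The results above allow $N_S=0$, so they apply to the reduced program.

Put $L=\log n$ and $\epsilon=\sqrt{nL/d}$, which tends to 0. Since $r_j^2\ge1/(2n)$, with probability tending to 1 we have
$$\max_i\xi_i\le C\sqrt L,\qquad \tfrac12\le X_i/r_{j(i)}\le2\quad\text{for all }i. \tag{12}$$

**Proposition 2 (removing the noise matrix).** For $j\in\{0,1\}$, $\ a_j-a_j^\circ=o_P\big(U(1+|\gamma|)\big)$.

*Proof.* Fix an arbitrary $\delta$, and work on $\mathcal E'$ and (12). In this proof constants may depend on $\delta$, so $\kappa\le C\sqrt{n/d}$.

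Put $y_j=\bar D_j/U$ and $y=\max\{y_0,y_1\}$. Since $y_0-y_1=\gamma$, (5) gives
$$1+y\le(1+y_j)(1+|\gamma|),\qquad \kappa y\le C(1+|\gamma|).$$
By (9), $\lambda_i\le CU(1+y+\xi_i)$, so $\|\lambda\|\le C\sqrt n\,U(1+y)$. Lemma 3 then yields
$$\|e\|_\infty\le C\epsilon U(1+y_j)(1+|\gamma|),\qquad \|e-E\lambda^\circ\|_\infty\le C\epsilon U(1+|\gamma|). \tag{13}$$

Subtract the versions of (6) for $\lambda$ and $\lambda^\circ$. For $i\in G_j$,
$$\lambda_i-\lambda_i^\circ=-\chi_i\big((u_j-u_j^\circ)X_i+e_i\big),$$
where $\chi_i\in[0,1]$ is a secant slope of $x\mapsto x_+$. We can take $\chi_i=1$ when $\lambda_i,\lambda_i^\circ>0$. Multiplying by $X_i$ and summing gives
$$a_j-a_j^\circ=-r_j\,\frac{\sum_{G_j}\chi_iX_ie_i}{1+\sum_{G_j}\chi_iX_i^2}. \tag{14}$$

Let $K$ be a large constant. If $y_j\le K$, then (12) and (14) give $|a_j-a_j^\circ|\le2\|e\|_\infty$, and (13) suffices.

Suppose $y_j>K$. By (9), $\lambda_i=0$ or $\lambda_i^\circ=0$ forces $\xi_i\ge cy_j$. The fraction of $G_j$ with $\chi_i\ne1$ is therefore at most $C/y_j\le1/2$. The denominator in (14) is then at least $n_jr_j^2/8$, and
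$$|a_j-a_j^\circ|\le\frac C{n_jr_j}\Big|\sum_{G_j}X_i(E\lambda^\circ)_i\Big|+C\|e-E\lambda^\circ\|_\infty+\frac{C\|e\|_\infty}{y_j}.$$
By (13), the last two terms are at most $C\epsilon U(1+|\gamma|)$.

Both $X$ and $\lambda^\circ$ are independent of $Z$. So (C4) bounds the first term by $O_P(\sigma\|\lambda^\circ\|/\sqrt{n_j})=O_P(U/\sqrt{n_j})$. This is $o_P(U)$ because $n_j\to\infty$. ∎

**Proposition 3 (the scalar problem).** For $j\in\{0,1\}$, $\ 1-a_j^\circ=\sigma\bar u_j\,(t_j+o_P(1))$.

*Proof.* Drop the index $j$. Write $k=n_j$ and $\rho=\sigma/r=qk/d$, so that $\rho\sqrt L\to0$. Work on (12).

The equation $u^\circ=\sum_iX_i(1-u^\circ X_i)_+$ forces $u^\circ>0$. With $\hat t=(1-a^\circ)/(\sigma u^\circ)$, it reads
$$H(\hat t)=q,\qquad H(x):=\frac1k\sum_i(1+\rho g_i)(x-g_i)_+.$$
The weights lie in $[1/2,2]$, so $H$ is nondecreasing.

We have $\psi(x)=x+\psi(-x)$ for all $x$, and $\psi(x)\le\varphi(x)$ for $x\le0$. Since $\psi(t)=q+1/k$, it follows that $|q-t|\le C\sqrt L$. It also follows that $q-t$ is bounded if $q$ is bounded away from 0, and that $q-t\to0$ if $q\to\infty$.

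We claim that
$$\hat t-t=o_P(1+\rho q). \tag{15}$$
By passing to subsequences, we may assume throughout that $q$ converges in $[0,\infty]$. Fix $\beta\in(0,1)$.

*Case 1: $q$ is bounded away from 0.* Gaussian integration by parts gives $\mathbb EH(x)=\psi(x)-\rho\Phi(x)$. The standard deviation of $H(x)$ is at most $C(1+\rho|x|)/\sqrt k$. With $h=\beta(1+\rho q)$, we get
$$H(t\pm h)=\psi(t\pm h)+o_P(h).$$
The points $t-h$ are bounded below, so $\psi'=\Phi$ is bounded away from 0 on $[t-h,\infty)$. Hence $H(t-h)<q<H(t+h)$ with probability tending to 1.

*Case 2: $q\to0$.* Now $t\to-\infty$. As $x\to-\infty$, we have $\Phi(x)\sim\varphi(x)/|x|$ and $\psi(x)\sim\varphi(x)/x^2$. Thus $\psi(t)=o(\Phi(t))$, while $\Phi(t-\beta)$ and $\psi(t-\beta)$ are both $o(\psi(t))$.

The number of $g_i\le t$ is binomial with mean $k\Phi(t)\gg k\psi(t)\ge1$. So $H(t+\beta)\ge\beta\Phi(t)/4>q$ with probability tending to 1.

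For the other side, suppose first that $kq\ge1$. Then $\psi(t)\le2q$, and Markov's inequality gives $H(t-\beta)=O_P(\psi(t-\beta))=o_P(q)$. If instead $kq<1$, then $k\Phi(t-\beta)=o(k\psi(t))=o(1)$, so $H(t-\beta)=0<q$ with probability tending to 1. This proves (15).

To conclude, note that $1-a^\circ=\rho\hat t/(1+\rho\hat t)$ and $\sigma\bar u=\rho/(1+\rho q)$. Therefore
$$\frac{1-a^\circ}{\sigma\bar u}-t=\frac{(\hat t-t)+\rho\hat t(q-t)}{1+\rho\hat t}.$$
By (15) and $\rho|q-t|\to0$, the denominator is $(1+o_P(1))(1+\rho q)$. The first term of the numerator is $o_P(1+\rho q)$ by (15).

The same is true of the second term. If $q\to\infty$, then $q-t\to0$ and $\rho\hat t=O_P(1+\rho q)$. If $q$ is bounded, then $\rho=O(n/d)$ and $\hat t(q-t)=O_P(L)$, so the term is $O_P(\epsilon^2)$. ∎

**Proof of Theorem 2.** Proposition 3 and $\sigma\bar u_j\le U$ give
$$(a_1^\circ-a_0^\circ)/U=\gamma^*(n)+o_P(1).$$
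Apply (11) to $\lambda^\circ$ with fixed $\delta$. This gives $|\gamma|\le2|a_1^\circ-a_0^\circ|/U+O_P(1)$, and so $1+|\gamma|=O(1+|\gamma^*(n)|)$.

By Proposition 2,
$$(a_1-a_0)/U=\gamma^*(n)+o_P(1+|\gamma^*(n)|).$$
Lemmas 1 and 2 give the claim about $\Gamma(w)$. The other claims follow from continuity of $\Phi$ on $[-\infty,\infty]$ and from $\log\Phi(-x)\sim-x^2/2$. ∎

**Proof of Corollary 3.** (a) Here $r_\eta\ge r_\mu$. For both rules, (5) gives
$$\frac1{3r_\mu}\le\bar u_0\le W\le\frac2{r_\mu}.$$

For CoLOR, $q_0\to\infty$. Eventually $t_0\ge q_0-1$, and always $t_1\le q_1+1$. Since $A_1\ge2A_0\ge1$,
$$\gamma^*\ge\gamma-2\ge\frac{\sqrt d\,r_\mu}2\Big(\frac1{1+A_0}-\frac1{1+2A_0}\Big)-2\ge cq_0-2\to\infty.$$

For DD, $q_0\to0$, so $\bar u_0t_0/W\to-\infty$. Let $x=r_\eta/r_\mu\ge1$. Eventually $q_1\ge1/x$, so $-t_1\le\sqrt{2\log x}$. As $\bar u_1\le1/r_\eta$,
$$-\bar u_1t_1/W\le3\sqrt{2\log x}\,/\,x\le C.$$
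Hence $\gamma^*\to-\infty$.

(b) Now $q_0\le q_1\to0$ and $A_1\to\infty$. Thus $t_1\to-\infty$ and $W\asymp\bar u_1\asymp1/r_\eta$. Also $|\bar u_0t_0|/W\le Cr_\eta\sqrt{\log N}/r_\mu\to0$. Hence $\gamma^*\to\infty$ for both rules. ∎

### A.3 Concentration statements

- **(C1)** If $N\le d-2$, then with probability at least $1-2e^{-x^2/2}$ all singular values of $\sqrt d\,Z$ lie within $\sqrt N+x$ of $\sqrt{d-2}$ (Davidson and Szarek, 2001). Also, $\|g\|\le\sqrt N+x$ with probability at least $1-e^{-x^2/2}$.

- **(C2)** The variable $E_{ii}$ is distributed as $\chi^2_{d-2}/d-1$. Bernstein's inequality (Vershynin, 2018) gives $\Pr(\sqrt d\,|E_{ii}|>x)\le Ce^{-cx^2}$ for $0\le x\le\sqrt d$.

- **(C3)** Suppose $\|\xi_i\|_{L^p}\le C\sqrt p$ for all $p\ge1$. No independence is needed. By Minkowski's inequality, any average of the $\xi_i^4$ has $L^p$ norm at most $Cp^2$. Markov's inequality with $p$ proportional to $\ell$ bounds this average by $C\ell^2$ with probability at least $1-\delta/12$. Markov's inequality and a union bound also give $\max_{i\le N}\xi_i\le C\sqrt{\log N}$ with probability at least $1-1/N$.

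- **(C4)** For fixed $x,y\in\mathbb R^N$, $\mathbb E(x^\top Ey)^2\le C\|x\|^2\|y\|^2/d$. Indeed, $x^\top ZZ^\top y$ is a sum of $d-2$ independent terms. Each has mean $x^\top y/d$ and variance at most $2\|x\|^2\|y\|^2/d^2$.

### A.4 Proof of Theorem 3

We first note that
$$r_\eta\le\sqrt{A_1}=o(1+\gamma(0)). \tag{16}$$
Indeed, $\gamma(0)=\sqrt{d/N_1}\,A_1/\sqrt{2+A_1}$. If $A_1\ge1$, then $\sqrt{A_1}\le\sqrt{3N_1/d}\,\gamma(0)$. If $A_1<1$, then $\sqrt{A_1}\le(3N_1/d)^{1/4}\sqrt{\gamma(0)}$.

**Part (a).** Write $-\bar x_S=(\bar X,0,\bar z)$. For a target example,
$$-x_i^\top\bar x_S=\mathbf 1_{j(i)=0}\,X_i\bar X+z_i^\top\bar z.$$
We use Gaussian and chi-square tail bounds, together with $r_\mu^2\ge1/N_T$ and $N_S\ge N_T$. Outside an event of probability at most $CN_Te^{-cd/N_T}=o(1)$, the following hold:

- $\bar X\ge3r_\mu/4$, and $X_i\ge3r_\mu/4$ for every known-class target example;
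- $\|\bar z\|^2\le2/N_S$;
- $|z_i^\top\bar z|\le1/(4N_T)$ for every target example.

Then $X_i\bar X>1/(2N_T)$ for every known-class target example. So $T^*$ is exactly the novel sample, and $w_{\rm scr}$ solves the program containing only the novel examples.

The solution of that program lies in the span of the novel examples, so $a_0=0$. Apply Lemma 2 to it, with $n=0$, fixed $\delta$ and $\kappa=O(\sqrt{N_1/d})$. This gives $a_1=1-\bar D_1+O_P(U\sqrt{A_1})$ and $\|w\|_*=(1+o_P(1))W$. By Lemma 1,
$$\Gamma_{\min}(w_{\rm scr})=(1+o_P(1))\gamma(0)+O_P(\sqrt{A_1}).$$
Now apply (16).

**Part (b).** Let $\theta=-\hat\eta$. Let $V$ be the orthogonal complement of $\mu$ and all known-class examples. Almost surely $\theta\in V$, and $k:=\dim V=d-1-N_S-N_0\sim d$.

The joint law of $\theta$ and the known-class examples is invariant under orthogonal maps that fix $\mu$. The conditional law of $\theta$ given these examples is therefore invariant under the maps that also fix them. So it is uniform on the unit sphere of $V$.

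Given $\theta$, the novel examples are independent of the others, with law $\mathcal N(r_\eta\theta,\sigma^2I)$ on $\mu^\perp$. Let $y$ be the projection of their mean onto $V$, and let $\hat y=y/\|y\|$. The posterior density of $\theta$ on the unit sphere of $V$ is proportional to $\exp(d\,r_\eta N_1\,\theta^\top y)$. Hence, given all the data, $\theta-(\theta^\top\hat y)\hat y$ is rotationally symmetric in a space of dimension $k-1$.

Let $w$ be the output of the algorithm. If $w$ is parallel to $\mu$, then $\Gamma_{\min}(w)\le0$. Otherwise let $w'$ be the unit vector along its projection onto $\mu^\perp$, and put $b=|w'^\top\theta|$. By the symmetry just shown, the inner product of $w'$ with $\theta-(\theta^\top\hat y)\hat y$ has second moment at most $1/(k-1)$. Thus
$$b\le|\theta^\top\hat y|+O_P(\sigma).$$

Given $\theta$ and $V$, we have $\sqrt{N_1}\,y=(\sqrt{A_1}+\sigma g)\theta+\zeta$. Here $g$ is standard normal, $\zeta\perp\theta$, and $\|\zeta\|^2$ is distributed as $\chi^2_{k-1}/d$, which tends to 1 in probability. Therefore
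$$b\le(1+o_P(1))\,b_0+O_P(\sigma),\qquad b_0:=\sqrt{A_1/(1+A_1)}.$$

Let $f(x)=x/\sqrt{2-x^2}$. On $[0,1]$ this function is increasing and 2-Lipschitz, and $f(x)\ge x/\sqrt2$. By Lemma 1,
$$\Gamma_{\min}(w)\le\frac{r_\eta|u_1|}{\sigma\sqrt{u_1^2+2\|\omega\|^2}}=\sqrt d\,r_\eta f(b)\le(1+o_P(1))\sqrt d\,r_\eta f(b_0)+O_P(r_\eta).$$
Since $\sqrt d\,r_\eta f(b_0)=\gamma(0)$, the claim follows from (16). ∎
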